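# Worst-Case Compressed Sensing with a Black-Box Denoiser

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many modern reconstruction methods access their prior only through a denoiser trained on Gaussian noise. Classical compressed sensing offers worst-case guarantees: one random matrix serves all signals, bounded noise is amplified by a constant, and a constant fraction of the measurements may be arbitrary. We determine how much of this survives when the only available information about the denoiser is that its squared error at noise level $\tau$ is of order $k\tau^2$. For decoders that make $e^{\Theta(\ell)}$ denoiser calls, the optimal amplification of adversarial noise has order $\sqrt{k/\ell}$, and the largest tolerable fraction of outliers has order $\sqrt{\ell/(k\log(k/\ell))}$. Recovering all signals of norm at most $R$ to accuracy $r\le R/k$ takes $\Theta((k^2/\ell)\log(R/r))$ Gaussian measurements. The upper bounds are attained by one algorithm, require no continuity of the denoiser, and do not depend on the ambient dimension. The lower bounds hold for every decoder in high dimension. In particular, uniform recovery with polynomially many calls needs a nearly quadratic number of measurements. The same barriers arise for diffusion models that are accurate in $L^2$, whereas the exact posterior mean avoids them.

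*Keywords*: compressed sensing, plug-and-play priors, diffusion models, adversarial robustness, uniform recovery, query complexity.

## 1 Introduction

In medical and computational imaging, explicit models such as sparsity are increasingly replaced by denoisers. Plug-and-play methods (Venkatakrishnan et al., 2013), denoising-based message passing (Metzler et al., 2016) and diffusion solvers all alternate between fitting the measurements and calling a routine that removes Gaussian noise. Training controls the error of this routine on randomly perturbed signals. It says nothing about other inputs. Whether learned reconstruction can nevertheless be stable in the worst case has been debated on empirical grounds (Antun et al., 2020; Genzel et al., 2023).

We study this question in the standard model
$$
y=A\theta+e, \tag{1}
$$
where $\theta\in\mathbb R^p$ and $A\in\mathbb R^{n\times p}$ has independent $\mathcal N(0,1)$ entries. A *denoiser* is a Borel map $D:\mathbb R^p\times(0,\infty)\to\mathbb R^p$. We say that $D$ has *complexity $k$* at the signal $\theta$ and the level $\tau$ if
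$$
\mathbb P\big(\|D(\theta+\tau Z,\tau)-\theta\|\le \sqrt k\,\tau\big)\ge 3/4,\qquad Z\sim\mathcal N(0,I_p). \tag{2}
$$
A mean squared error of at most $k\tau^2/4$ implies (2). For $s$-sparse vectors one can take $k\asymp s\log(ep/s)$, and for $d\times d$ matrices of rank $s$ one can take $k\asymp sd$. The corruption $e$ belongs to
$$
\mathcal E(\sigma,\alpha)=\{e'+e'':\ \|e'\|\le\sigma\sqrt n,\ \|e''\|_0\le\alpha n\},
$$
so it combines bounded noise of level $\sigma$ with a fraction $\alpha$ of outliers.

The order of choices matters. The denoiser is fixed first, and then $A$ is drawn. An adversary who sees $A$ chooses $e$, and in *uniform* recovery also chooses $\theta$. Finally a randomized decoder receives $(A,y)$ and may evaluate $D$ at points of its choice.

For sparse signals, $O(k)$ measurements give uniform recovery with error $O(\sigma)$ and a constant $\alpha$ (Candès et al., 2006; Li, 2013). For general denoisers, Donoho et al. (2013) and Metzler et al. (2016) proposed that the denoising risk determines the number of measurements. Their analysis concerns a signal and a noise vector that do not depend on $A$. To our knowledge, it has remained open which worst-case guarantees follow from the denoising risk alone.

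We answer this question in terms of the logarithm $\ell$ of the number of denoiser calls. Our contributions are as follows.

- **Stability and robustness.** Theorem 2.1 gives a decoder that makes $e^{O(\ell)}$ calls and recovers a signal of norm at most $R$ to accuracy $r$ from $O(k\log(R/r))$ measurements. It tolerates every corruption with
$$
\sigma\lesssim r\sqrt{\ell/k},\qquad \alpha\lesssim\sqrt{\frac{\ell}{k\log(k/\ell)}},
$$
except on a set of matrices of probability $\exp(-cn\ell/k)$.
- **Uniform recovery.** Theorem 2.2 shows that $O((k^2/\ell)\log(kR/r))$ measurements make this guarantee hold for all signals at once.
- **Optimality.** Theorem 3.1 gives matching lower bounds on the noise amplification, the outlier fraction, the failure probability and the cost of uniformity.
- **Diffusion priors.** Theorem 4.1 shows that an exact posterior mean supports the classical guarantees, and that a polynomially small $L^2$ error can destroy them.

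The main difficulty in the upper bounds is that the adversary can steer the input of the denoiser, and hence its output. An iterate can therefore depend on measurements that the algorithm has not yet used, so sample splitting does not give independence. We replace independence by a moment inequality that holds uniformly over corruptions and can be iterated.

### 1.1 Related Literature

**Denoisers and State Evolution.** State evolution for non-separable Lipschitz denoisers was proved by Berthier et al. (2020), and Reeves (2025) gave dimension-free bounds. Ranasinghe et al. (2026) treat denoisers with finitely many jumps. These results do not cover signals or corruptions chosen after the matrix.

**Worst-Case Recovery with General Priors.** Bora et al. (2017) and Jalal et al. (2020) obtain stability and robustness for generative models, given a global optimizer over the range of the model. Efficient iterations are known when the prior supplies a projection (Beygi et al., 2019) or a denoiser with a suitably Lipschitz residual (Liu et al., 2021). Such assumptions control the prior at all inputs. Theorem 3.1 shows that condition (2) cannot replace them without a loss.

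**Inverse Problems with Diffusion Models.** Jalal et al. (2021) show that posterior sampling is nearly instance-optimal under Gaussian noise, but posterior sampling is intractable in general (Gupta et al., 2024). Efficient guarantees are available for log-concave priors (Xun et al., 2025) and sparse priors (Lee et al., 2026). Xun and Price (2026) prove query lower bounds for unconditional sampling with inexact scores.

**Techniques.** The one-step correction in our queries is a bounded version of the debiasing used in high-dimensional inference (Javanmard and Montanari, 2014). As in Han et al. (2022), a running estimate is corrected with observations not used to compute it. We also use the sine score of Andrews (1974), the Lipschitz property behind randomized smoothing (Cohen et al., 2019; Salman et al., 2019), and an increment bound of Schechtman (2006). Our outlier attack matches conditional moments, in the spirit of Diakonikolas et al. (2019).

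### 1.2 Notations and Organization

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of nonzero entries, and $\|Y\|_{L^q}=(\mathbb E|Y|^q)^{1/q}$. The rows of $A$ are $A_i$, and $A_I$ is the submatrix with rows in $I$. The standard Gaussian measure on $\mathbb R^p$ is $\gamma$, and $\varphi,\Phi$ are the univariate density and distribution function. For a set $W$, let $\omega(W)=\mathbb E\sup_{w\in W}|\langle g,w\rangle|$ with $g$ standard Gaussian. The letters $c,C$ denote positive absolute constants that may change between lines, while constants with subscripts are fixed. Suprema over corruptions are universally measurable, and expectations refer to completed measures.

Section 2 presents the decoder and its guarantees. Section 3 gives the lower bounds, and Section 4 treats diffusion priors. Appendix A proves the theorems and Appendix B proves the lemmas.

## 2 Robust Recovery with a Black-Box Denoiser

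Fix a radius $R$, an accuracy $r\le R/2$ and a budget parameter $\ell$. Throughout the paper,
$$
\eta=\sqrt{\ell/k},\qquad \alpha_\eta=\frac{\eta}{\sqrt{\log(1/\eta)}},\qquad L=\lceil\log_2(R/r)\rceil .
$$
We also set $b=32\sqrt k$, $\rho_j=2^{L-j}r$ and $\tau_j=\rho_j/b$. Thus $\rho_0\ge R$ and $\rho_L=r$.

### 2.1 Decoding Procedure

The decoder keeps an estimate $m$ and a level $j$, and aims to maintain $\|m-\theta\|\le\rho_j$. Each stage attempts to halve this radius.

**Algorithm 1.** Set $T=C_2L$, $N=\lfloor n/(2T)\rfloor$ and $Q=\lceil e^{C_1\ell}\rceil$, where $C_2$ is an integer.

1. Partition the rows uniformly at random into blocks $I_1,\dots,I_T$ of size $N$ and a validation set $I_0$. Set $m=0$ and $j=0$.
2. For $t=1,\dots,T$, as long as $j<L$:

   (a) Let $\delta=(y_{I_t}-A_{I_t}m)/\rho_j$. With the sine applied entrywise, compute
   $$
   \hat\kappa=\max\Big\{\frac12,\ \frac1N\sum_i\cos\delta_i\Big\},\qquad w=\frac{b}{N\hat\kappa}\sin\delta .
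   $$
   (b) Draw independent $Z_1,\dots,Z_Q\sim\gamma$, and evaluate $x_s=D(z_s,\tau_j)$ at
   $$
   z_s=m+\tau_jA_{I_t}^\top w+\tau_j\sqrt{1-\|w\|^2}\,Z_s . \tag{3}
   $$
   (c) Say that $x$ *passes at level $j+1$* if $|y_i-\langle A_i,x\rangle|\le\rho_{j+1}/4$ for at least half of the $i\in I_0$. If some $x_s$ passes, replace $m$ by the first such candidate and increase $j$ by one.
3. Output $\hat\theta=m$.

### 2.2 Explanation of the Form of the Query

For a fixed $\Delta=\theta-m$, Gaussian integration by parts gives
$$
\mathbb E\big[\rho A_i\sin(\langle A_i,\Delta\rangle/\rho)\big]=\Delta\,\mathbb E\cos(\langle A_i,\Delta\rangle/\rho).
$$
The second term of (3) therefore removes the error of $m$ on average. The sine limits the influence of each outlier. The last term raises the noise variance to $\tau_j^2$, so that an uncorrupted query resembles $\theta+\tau_jZ$.

Noise of level $\sigma$ can move the query by about $\sigma\sqrt{p/N}$. This is far outside the Euclidean radius certified by randomized smoothing. However, the displacement passes through a Gaussian matrix that was drawn after the denoiser. We show that its effect on the probability of any fixed event is comparable to that of a shift of length $O(\sigma)$. A shift of $\sqrt\ell$ standard deviations lowers a success probability to $e^{-O(\ell)}$, which repetition can repair. This leads to the condition $\sigma\lesssim\sqrt\ell\,\tau_L\asymp\eta r$.

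### 2.3 Recovery Guarantees

We make two assumptions.

**Assumption 1.** The signal satisfies $\|\theta\|\le R$, and (2) holds for $\tau\in\{\tau_0,\dots,\tau_{L-1}\}$.

The denoiser may be discontinuous, and its outputs need not belong to any structured set.

**Assumption 2.** The budget parameter satisfies $\log(eL)\le\ell\le10^{-4}k$.

The lower limit pays for the $L$ levels. At the upper limit, $\eta$ is already a constant.

**Theorem 2.1.** *There are absolute constants $C_0,C_1,C_2,c$ with the following property. Under Assumptions 1 and 2, let $n\ge C_0kL$. With probability at least $1-\exp(-cn\ell/k)$ over $A$, Algorithm 1 satisfies*
$$
\sup_{e\in\mathcal E(\eta r,\alpha_\eta)}\mathbb P\big(\|\hat\theta-\theta\|>r\mid A\big)\le e^{-\ell}.
$$
*If (2) holds with $1-e^{-C_1\ell}$ in place of $3/4$, the same conclusion holds with $Q=1$.*

The algorithm makes $TQ=e^{O(\ell)}$ calls and uses $e^{O(\ell)}np$ further arithmetic operations. It runs in polynomial time when $\ell\asymp\log(kL)$.

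**Remark 1.** The last sentence of Theorem 2.1 shows that reliability of the denoiser can replace repetition. Classical projections, such as hard thresholding to a given sparsity or rank, fail with probability $e^{-ck}$. For them one can take $\ell\asymp k$ at no computational cost, which explains why they do not exhibit the losses studied here.

For uniform recovery we require (2) at all noise levels. No separate entropy assumption is needed.

**Theorem 2.2.** *Let $\Theta$ be any set of signals of norm at most $R$ that satisfy (2) for every $\tau>0$. Under Assumption 2, let*
$$
n\ge C\,\frac{k^2}{\ell}\log\frac{R}{\eta r}.
$$
*With probability at least $1-\exp(-cn\ell/k)$ over $A$, Algorithm 1 satisfies*
$$
\sup_{\theta\in\Theta}\ \sup_{e\in\mathcal E(\eta r/2,\alpha_\eta)}\mathbb P\big(\|\hat\theta-\theta\|>2r\mid A\big)\le e^{-\ell}.
$$

## 3 Lower Bounds

We now allow any randomized decoder that knows $A$, $y$ and the numerical parameters. It may use unlimited computation and make at most $e^\ell$ adaptive calls to $D$, at arbitrary points and noise levels. Given $A$, a pair $(\theta,e)$ *defeats* the decoder if $\|\hat\theta-\theta\|>r$ with probability at least $1/2$ over the decoder's randomness.

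**Theorem 3.1.** *Let $1\le\ell\le ck$, $p\ge Ck$, $R\ge100r$ and $1\le n\le cp$. For every decoder and each statement below, there is a denoiser $D$ for which the statement holds. All signals involved satisfy $\|\theta\|\le R$ and*
$$
\mathbb E\|D(\theta+\tau Z,\tau)-\theta\|^2\le k\tau^2/4\quad\text{for every }\tau>0. \tag{4}
$$

*(i) There is a signal $\theta$ such that, with probability at least $1/2$ over $A$, some pair $(\theta,e)$ with $e\in\mathcal E(C\eta r,0)$ defeats the decoder.*

*(ii) If $n\le c\sqrt p$, the same holds with $e\in\mathcal E(0,C\alpha_\eta)$.*

*(iii) There is a signal $\theta$ such that $(\theta,0)$ defeats the decoder with probability at least $\exp(-C-Cn\ell/k)$ over $A$.*

*(iv) If $n\le c(k^2/\ell)\log(R/r)$, there is a finite set $\Theta$ such that, with probability at least $1/2$ over $A$, some pair $(\theta,0)$ with $\theta\in\Theta$ defeats the decoder.*

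Parts (i)–(iii) match Theorem 2.1 up to absolute constants. Additional measurements do not improve the stability as long as $n\le cp$. Some restriction of this kind is necessary, since least squares needs no denoiser when $n\ge2p$.

Part (iv) matches Theorem 2.2 up to a constant when $r\le R/k$, and up to a factor $\log k$ otherwise. With polynomially many calls, a fixed signal thus needs a nearly linear number of measurements in $k$, while all signals together need a nearly quadratic number.

**Remark 2.** These are oracle lower bounds. They do not apply to decoders that inspect the internal structure of $D$. We have proved the optimality of the outlier fraction only for $n\le c\sqrt p$, and we make no claim that the factor $L$ in Theorem 2.1 is necessary.

## 4 Exact and Learned Diffusion Priors

A diffusion model for a prior $\pi$ approximates the posterior mean
$$
D^\star(z,\tau)=\mathbb E[\theta\mid\theta+\tau Z=z],\qquad \theta\sim\pi,
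$$
in mean square. This is more information than (2), but it does not remove the barriers. We compare exact and approximate access for uniform priors on $M$ points of norm at most $2$, with $H=\log M$ and $r=1/2$.

**Theorem 4.1.** *Let $H\ge C$.*

*(a) For every such prior and every $n\ge CH$, there is a version of Algorithm 1 that makes $O(1)$ calls to $D^\star$ and has the following property. With probability at least $1-e^{-cn}$ over $A$, for every atom $\theta$ and every $e\in\mathcal E(c,c)$, its error exceeds $1/2$ with probability at most $e^{-cH}$.*

*(b) Let $1\le\ell\le cH$, $p\ge CH^2$, $1\le n\le cp$ and $\eta=\sqrt{\ell/H}$. For every decoder with at most $e^\ell$ calls and each of the three cases below, there are such a prior and a denoiser $D$ with*
$$
\sup_{\tau>0}\ \mathbb E\|D(\theta+\tau Z,\tau)-D^\star(\theta+\tau Z,\tau)\|^2\le C\big(e^{-\ell}+\sqrt{H/p}\big), \tag{5}
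$$
*for which, with probability at least $1/2$ over $A$, some atom and some $e$ defeat the decoder. The cases are: $e\in\mathcal E(C\eta,0)$; $e\in\mathcal E(0,C\alpha_\eta)$ when $n\le c\sqrt p$; and $e=0$ when $n\le cH^2/\ell$.*

Taking $\ell\asymp\log p$ covers decoders with polynomially many calls and makes the error in (5) polynomially small in the dimension. A small training loss therefore does not certify the worst-case behavior of the prior it approximates.

## Appendix A: Proof of Main Theorems

### A.1 Proof of Theorem 2.1

Write $\alpha=\alpha_\eta$. Since $\eta\le1/100$, we have $\eta^2\le\alpha\le\eta$ and $\log(e/\alpha)\le2\log(1/\eta)$. Define
$$
\beta=2b/\sqrt N=64\sqrt{k/N},\qquad q=\beta^{-2}.
$$
We choose the constants in the order $C_1,C_2,C_0$. A large $C_0$ makes $N/k$ exceed any constant needed below. In particular $\|w\|\le\beta\le1/2$, so (3) is well defined.

Call a vector in $\mathbb R^N$ *balanced* if it equals $e'+e''$ with
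$$
\sum_i\min\{(e_i'/r)^2,1\}\le2N\eta^2,\qquad\|e''\|_0\le2\alpha N .
$$
Call $e\in\mathbb R^n$ *balanced for a partition* if its restrictions to $I_1,\dots,I_T$ are balanced and at most $|I_0|/10$ indices $i\in I_0$ have $|e_i|>r/8$. The following lemma describes one stage.

**Lemma A.1.** *Let $N\ge Ck$. Fix $j<L$ and $m$ with $\|m-\theta\|\le\rho_j$. Let $X$ be an $N\times p$ standard Gaussian block. For balanced $e\in\mathbb R^N$, let $\nu_e$ be the law of $(z_1-\theta)/\tau_j$ given $X$, when the responses are $X\theta+e$. With suprema taken over balanced $e$, the following hold.*

*(a) For every measurable $f\ge0$,*
$$
\Big\|\sup_e\int f\,d\nu_e\Big\|_{L^q}\le e^{C\ell}\Big(\int f^q\,d\gamma\Big)^{1/q}.
$$

*(b) Suppose that $\gamma(E)\ge3/4$ and $Q\ge e^{C_1\ell}$, or that $\gamma(E)\ge1-e^{-C_1\ell}$ and $Q=1$. Then*
$$
\Big\|\sup_e(1-\nu_e(E))^Q\Big\|_{L^q}\le e^{-\ell}/2 .
$$

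**Step 1: The partition balances the corruption.** Fix $e\in\mathcal E(\eta r,\alpha)$. At most $(\alpha+64\eta^2)n\le n/20\le|I_0|/10$ of its entries exceed $r/8$ in absolute value. The numbers $\min\{(e_i'/r)^2,1\}$ and $\mathbf 1\{e_i''\ne0\}$ lie in $[0,1]$, and their averages are at most $\eta^2$ and $\alpha$. Chernoff's bound remains valid for sampling without replacement (Hoeffding, 1963, Theorem 4). Hence $e$ fails to be balanced with probability at most
$$
2T\exp(-N\eta^2/3)=2C_2L\exp(-N\ell/(3k))\le e^{-2\ell}, \tag{6}
$$
where we used $L\le e^\ell$. In Steps 2 and 3 the partition is fixed.

**Step 2: Validation.** Call a point $x$ *misjudged at level $j$* in either of two cases:

- $\|x-\theta\|\le\rho_j/16$, and fewer than $0.6|I_0|$ validation rows have $|\langle A_i,\theta-x\rangle|\le\rho_j/8$;
- $\|x-\theta\|>\rho_j$, and at least $0.4|I_0|$ validation rows have $|\langle A_i,\theta-x\rangle|\le3\rho_j/8$.

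This notion does not involve $e$. A single row satisfies the stated inequality with probability at least $0.9$ in the first case and at most $0.3$ in the second. By Hoeffding's inequality and $|I_0|\ge TN$, every fixed $x$ satisfies
$$
\mathbb P(x\text{ is misjudged at level }j)^{1/q}\le\exp\Big(-\frac{|I_0|}{50q}\Big)\le e^{-kT}\le e^{-\ell T}. \tag{7}
$$
Suppose that $e$ is balanced and $x$ is not misjudged. Since $r\le\rho_j$, the point $x$ passes at level $j$ if $\|x-\theta\|\le\rho_j/16$, and does not pass if $\|x-\theta\|>\rho_j$.

**Step 3: A backward recursion.** Let $\|m-\theta\|\le\rho_j$, and start the algorithm at stage $t$ from the state $(m,j)$. Define $V_{t,j}(m)$ as the supremum over balanced $e$ of the conditional probability, given $A$, that the final error exceeds $r$. It depends only on the rows in $I_0,I_t,\dots,I_T$. We have $V_{t,L}=0$ and $V_{T+1,j}\le1$.

For $j<L$ and $t\le T$, put $x(z)=D(\theta+\tau_jz,\tau_j)$ and
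$$
E=\{z:\|x(z)-\theta\|\le\rho_{j+1}/16\}.
$$
Since $\rho_{j+1}/16=\sqrt k\,\tau_j$, the set $E$ meets the hypothesis of Lemma A.1(b). Define
$$
f(z)=\mathbf 1\{x(z)\text{ is misjudged at level }j+1\}+V_{t+1,j+1}(x(z))\,\mathbf 1\{\|x(z)-\theta\|\le\rho_{j+1}\}.
$$
Suppose that no candidate at stage $t$ is misjudged. Then either the algorithm moves to a candidate within $\rho_{j+1}$ of $\theta$, or all standardized queries miss $E$ and the state is unchanged. A union bound over the candidates gives
$$
V_{t,j}(m)\le V_{t+1,j}(m)\,\sup_e(1-\nu_e(E))^Q+Q\sup_e\int f\,d\nu_e .
$$
Both $V_{t+1,j}(m)$ and the function $f$ are independent of $A_{I_t}$. This is because the supremum over corruptions has already been taken in their definitions.

Let $v_{t,j}=\sup_m\|V_{t,j}(m)\|_{L^q}$, the supremum being over deterministic $m$ with $\|m-\theta\|\le\rho_j$. For each fixed $z$, inequality (7) gives $\|f(z)\|_{L^q}\le e^{-\ell T}+v_{t+1,j+1}$. We apply Lemma A.1 conditionally on the rows outside $I_t$ and then use Fubini's theorem. This yields
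$$
v_{t,j}\le\tfrac12e^{-\ell}v_{t+1,j}+\Lambda\big(v_{t+1,j+1}+e^{-\ell T}\big),\qquad\Lambda=Qe^{C\ell}.
$$
Put $\Gamma=4\Lambda e^\ell$. Backward induction on $t$ gives
$$
v_{t,j}\le\Gamma^{L-j}e^{-\ell(T+1-t)},
$$
because the three terms of the recursion contribute at most $1/2$, $1/4$ and $1/4$ of this bound. Since $\log\Gamma\le C\ell$, a large enough $C_2\ge8$ ensures $v_{1,0}\le e^{-\ell T/2}$.

**Step 4: Conclusion.** Let $\bar V(A)$ be the average of $V_{1,0}(0)$ over partitions. Minkowski's inequality gives $\|\bar V\|_{L^q}\le e^{-\ell T/2}$. By Markov's inequality and $NT\ge n/4$,
$$
\mathbb P(\bar V>e^{-2\ell})\le e^{-q\ell T/4}\le\exp(-cn\ell/k).
$$
Outside this event, (6) shows that every $e\in\mathcal E(\eta r,\alpha)$ causes failure with probability at most $2e^{-2\ell}\le e^{-\ell}$. ∎

### A.2 Proof of Theorem 2.2

The denoising condition bounds the entropy of the class.

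**Lemma A.2.** *Let $r_i=2^{1-i}R$. For every $i\ge0$, the set $\Theta$ has an $r_i$-net $\Theta_i\subset\Theta$ with $|\Theta_i|\le e^{17ki}$.*

Let $J$ be the least index with $r_J\le\eta r/18$. Then $J\le C\log(R/(\eta r))$, so we may assume that $n\ge Ck^2J/\ell\ge CkJ$ with $C$ large. Apply Theorem 2.1 to every point of $\Theta_J$. The total failure probability is at most $e^{17kJ-cn\ell/k}\le e^{-cn\ell/(2k)}$.

For a fixed vector $x$, Gaussian concentration gives $\mathbb P(\|Ax\|>(1+s)\sqrt n\|x\|)\le e^{-ns^2/2}$. Thus, except with probability
$$
\sum_{s\ge1}e^{34k(J+s)-ns^2/2}\le e^{-cn},
$$
we have $\|A(x-x')\|\le(1+s)\sqrt n\|x-x'\|$ for all integers $s\ge1$, all $x\in\Theta_{J+s}$ and all $x'\in\Theta_{J+s-1}$.

Given $\theta\in\Theta$, let $\theta_i$ be a nearest point of $\Theta_i$. Then $\|\theta_i-\theta_{i-1}\|\le3r_i$, and
$$
\|A(\theta-\theta_J)\|\le3r_J\sqrt n\sum_{s\ge1}(1+s)2^{-s}=9r_J\sqrt n\le\tfrac12\eta r\sqrt n .
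$$
Hence $y=A\theta_J+\tilde e$ with $\tilde e\in\mathcal E(\eta r,\alpha_\eta)$. The guarantee for $\theta_J$ gives error at most $r+r_J\le2r$. ∎

### A.3 Proof of Theorem 3.1

The hard denoisers reveal a hidden vector only when the query lies in a certain set. Let $\xi=C_3\eta$, where $C_3\ge40$ is a large constant. For $x,v\in\mathbb R^d$, define the *gate*
$$
\mathcal P(x,v)=\big\{z:\ \|z\|\le24\sqrt{d/k},\ \ \langle z,x\rangle\ge1/2,\ \ \langle z,v\rangle\le\xi\big\}.
$$
Call $(x,v)$ *regular* if $3/4\le\|x\|^2\le2$, $\|v\|^2\le2$ and $\langle x,v\rangle\le\xi/2$.

Consider the following game. Let $B$ be an $n\times d$ standard Gaussian matrix, and let $x_a,v_a$, for $1\le a\le M$, be $\mathcal N(0,I_d/d)$ vectors, all independent. An *attack* chooses an index $a^*$ and a vector $e$ as functions of these variables. A *player* sees $B$, $a^*$, $Bx_{a^*}+e$ and all pairs $(x_a,v_a)$ with $a\ne a^*$. Using independent randomness, the player names at most $e^\ell$ points and an estimate $\hat x$. The attack *wins* if the pair $a^*$ is regular, no named point lies in its gate, and $\|\hat x-x_{a^*}\|>1/2$.

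**Lemma A.3.** *Let $1\le\ell\le ck$, $d\ge Ck$ and $1\le n\le cd$. The following hold against every player.*

*(i) There is an attack with $a^*=1$ that, with probability at least $0.9$, wins and has $\|e\|\le C\eta\sqrt n$.*

*(ii) If $n\le c\sqrt d$, there is an attack with $a^*=1$ that, with probability at least $0.9$, wins and has $\|e\|_0\le C\alpha_\eta n$.*

*(iii) There is an event $\mathcal I$, determined by $B$ and the pairs, of probability $1-(1-\pi_0)^M$, where $\pi_0\ge\exp(-2-Cn\ell/k)$. Given $\mathcal I$, an attack with $e=0$ wins with probability at least $0.9$.*

**Step 1: The denoiser.** By scaling, assume $r=1/2$. Let $k_0=\lfloor k/16\rfloor$ and $d=p-k_0$, and write $z=(z',z'')\in\mathbb R^{k_0}\times\mathbb R^d$. For parts (i)–(iii), take $M=1$ and $\mu_1=0$. For part (iv), let $\mu_1,\dots,\mu_M$ be a maximal $6$-separated subset of the ball of radius $R/2$ in $\mathbb R^{k_0}$. A volume comparison gives $M\ge(R/12)^{k_0}$, so $\log M\ge ck\log(R/r)$.

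The signals are $\theta_a=(\mu_a,x_a)$ for the regular pairs. They have norm at most $R$. Given $z$, let $a$ index the center nearest to $z'$, with ties broken by index, and put
$$
D(z,\tau)=\big(z',\ x_a\,\mathbf 1\{(x_a,v_a)\text{ is regular and }z''\in\mathcal P(x_a,v_a)\}\big).
$$
At $z=\theta_a+\tau Z$, the second component equals $x_a$ unless one of the following occurs:
$$
\tau\|Z'\|\ge3,\qquad\tau\|Z''\|>12\sqrt{d/k},\qquad\tau\langle Z'',x_a\rangle<-\tfrac14,\qquad\tau\langle Z'',v_a\rangle>\tfrac\xi2 .
$$
Its squared error never exceeds $8$. Chebyshev's inequality therefore bounds the risk by
$$
k_0\tau^2+8\tau^2\Big(\frac{k_0}9+\frac k{144}+32+\frac8{\xi^2}\Big)\le\frac{k\tau^2}4 .
$$
Here we used $\xi^2\ge1600/k$ and $k\ge1/c$. This proves (4).

**Step 2: Reduction to the game.** Write $A=[A',B]$, and regard $A'$ as part of the player's randomness. The player can form $y=A'\mu_{a^*}+Bx_{a^*}+e$. The player can also evaluate the oracle obtained from $D$ by setting the second component to zero whenever the nearest center is $\mu_{a^*}$. Let the player run the decoder with this oracle and name the second components of its queries and of its output.

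If the attack wins, the two oracles agree at every query. The true run then coincides with the simulated run, and its error exceeds $r$.

**Step 3: Fixing the instance.** In part (iv), the bound on $n$ gives $M\pi_0\ge5$, so $\mathbb P(\mathcal I)\ge0.99$. In parts (i), (ii) and (iv), therefore, with probability at least $0.89$ the signal is regular, the corruption is admissible and the decoder fails. By Markov's inequality, with probability at least $0.78$ over $A$ and the pairs, this event has conditional probability at least $1/2$. Averaging over the pairs fixes a denoiser for which the claim holds.

In part (iii), the same argument conditional on $\mathcal I$ gives probability at least $0.8\pi_0$. ∎

### A.4 Proof of Theorem 4.1

**Part (a).** Fix an atom $\theta$, and put $\delta_a=\|\theta_a-\theta\|/\tau$ for every atom $\theta_a$. At $\theta+\tau Z$, the posterior weight of $\theta_a$ is at most $\exp(-\delta_a^2/2+\delta_ag_a)$, where each $g_a$ is standard normal. With probability at least $1-e^{-H}$, all $g_a$ are at most $2\sqrt H$. On that event, an atom with $\delta_a\ge8\sqrt H$ has weight at most $e^{-\delta_a^2/4}$. Hence
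$$
\|D^\star(\theta+\tau Z,\tau)-\theta\|\le8\sqrt H\,\tau\,(1+Me^{-16H})\le16\sqrt H\,\tau .
$$
Apply the last statement of Theorem 2.1 with $k=256H$, $\ell=\min\{H/C_1,10^{-4}k\}$, $R=2$ and $L=2$. Then $\eta$ is an absolute constant. A union bound over the $M$ atoms completes the proof.

**Part (b).** Use the game with $k=H$ and $d=p$, and let $\pi$ be uniform on $x_1,\dots,x_M$. By Bernstein's inequality and a union bound, with probability at least $0.99$ all squared norms and inner products of the $2M$ vectors are within $C\sqrt{H/p}$ of their means. Since $p\ge CH^2$, all pairs are then regular. Call this event $\mathcal A$.

For $\tau\ge2/\sqrt H$, set $D=0$. For smaller $\tau$, let $D(z,\tau)$ be the posterior mean restricted to the atoms whose gates contain $z$, or zero if there are none. We verify (5) on $\mathcal A$.

Suppose first that $\tau<2/\sqrt H$. By Gaussian tail bounds, $x_a+\tau Z$ misses its own gate with probability at most
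$$
e^{-p/2}+e^{-H/256}+e^{-\xi^2H/64}\le3e^{-\ell}.
$$
This also bounds the expected posterior mass of the discarded atoms. The distance $\|D-D^\star\|$ is at most $2\sqrt2$ times that mass, so its mean square is at most $24e^{-\ell}$.

Suppose next that $\tau\ge2/\sqrt H$. Let $\theta'$ be a posterior draw, and let $\pi_a(z)$ be the posterior weights. By Cauchy–Schwarz and $\sum_a\pi_a=1$,
$$
\mathbb P(\theta'=\theta)=\frac1M\sum_a\mathbb E\,\pi_a(x_a+\tau Z)\le\frac{e^{1/\tau^2}}M\sum_a\big(\mathbb E\,\pi_a(\tau Z)\big)^{1/2}\le e^{-H/4}.
$$
Thus $\mathbb E\|D^\star\|^2=\mathbb E\langle\theta,\theta'\rangle\le2e^{-H/4}+C\sqrt{H/p}$, which proves (5).

Deleting the atom $a^*$ does not change $D$ outside the gate of $a^*$, and the player can evaluate the resulting oracle. Steps 2 and 3 of Section A.3 now apply, after intersecting with $\mathcal A$. In the noiseless case, $n\le cH^2/\ell$ gives $M\pi_0\ge5$. ∎

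## Appendix B: Supporting Technical Results

### B.1 A Uniform Deviation Inequality

We use the following form of Talagrand's comparison theorem (Vershynin, 2018, Theorems 8.5.5 and 8.6.1). If a process on $U\subset\mathbb R^{N+1}$ has sub-Gaussian increments $\|Y_s-Y_{s'}\|_{\psi_2}\le K\|s-s'\|$, then with probability at least $1-2e^{-u^2}$,
$$
\sup_{s,s'\in U}|Y_s-Y_{s'}|\le CK\big(\omega(U)+u\operatorname{diam}U\big).
$$

**Lemma B.1.** *Let $G\in\mathbb R^{N\times p}$ and $g\in\mathbb R^p$ be independent and standard Gaussian. Let $W$ lie in the centered ball of radius $\beta$ in $\mathbb R^N$. Let $F:\mathbb R^p\to\mathbb R$ be $2$-Lipschitz, and let $\bar F$ be a median of $F(\beta Z)$. With probability at least $1-4e^{-u^2}$,*
$$
\sup_{w\in W}\Big|F\big(G^\top w+\sqrt{\beta^2-\|w\|^2}\,g\big)-\bar F\Big|\le C\big(\omega(W)+\beta+\beta u\big).
$$

*Proof.* Append the row $g^\top$ to $G$ to obtain $\tilde G$. Let $U=\{(w,\sqrt{\beta^2-\|w\|^2}):w\in W\}$ and $Y_s=F(\tilde G^\top s)$. Then $\omega(U)\le\omega(W)+\beta$, and all points of $U$ have norm $\beta$.

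We bound the increments by Schechtman's argument. For $s,s'\in U$, the vectors $s_\pm=(s\pm s')/2$ are orthogonal, so $\tilde G^\top s_+$ and $\tilde G^\top s_-$ are independent. Given the former, $Y_s-Y_{s'}$ is an odd $4$-Lipschitz function of the latter. Gaussian concentration gives $\|Y_s-Y_{s'}\|_{\psi_2}\le C\|s-s'\|$. It remains to apply the comparison theorem, together with concentration about the median at one point of $U$. ∎

### B.2 Proof of Lemma A.1

**Step 1: The set of possible weights.** Write $\theta-m=\lambda\rho_j\psi$ with $\lambda\in[0,1]$ and $\|\psi\|=1$. Put $h=X\psi$, so that $\delta=\lambda h+e/\rho_j$. Sine and cosine are bounded by one and $1$-Lipschitz, and $\rho_j\ge r$. For balanced $e$, both $\sin\delta-\sin(\lambda h)$ and $\cos\delta-\cos(\lambda h)$ therefore belong to
$$
\mathcal K=\{\epsilon'+\epsilon'':\ \|\epsilon'\|\le3\eta\sqrt N,\ \|\epsilon''\|_\infty\le2,\ \|\epsilon''\|_0\le2\alpha N\}.
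$$
Every $\epsilon\in\mathcal K$ has $\|\epsilon\|\le\sqrt N$ and $\|\epsilon\|_1\le7\eta N$. There are at most $(2eN/s)^s$ signed supports of size $s$, so the Gaussian maximal inequality gives
$$
\omega(\mathcal K)\le3\eta N+4\alpha N\sqrt{2\log(e/\alpha)}\le11\eta N .
$$
The weight vector lies in
$$
W=\Big\{\frac{bs}N\big(\sin(\lambda h)+\epsilon\big):\ s\in[1,2],\ \epsilon\in\mathcal K\Big\}\cap\{w:\|w\|\le\beta\}.
$$
This set depends only on $h$, and $\omega(W)\le\beta+22b\eta\le C\sqrt\ell$.

**Step 2: A representation of the query.** Let $h'\in\mathbb R^N$ and $g\in\mathbb R^p$ be auxiliary independent standard Gaussian vectors. The matrix $G=X+(h'-h)\psi^\top$ is standard Gaussian and independent of $h$. By (3), $\nu_e$ is the law, given $X$, of
$$
G^\top w+\sqrt{\beta^2-\|w\|^2}\,g+o_e\psi+\sqrt{1-\beta^2}\,Z,\qquad o_e=\langle h-h',w\rangle-b\lambda . \tag{8}
$$
Let $\kappa=e^{-\lambda^2/2}\ge1/2$. Then $\mathbb E\cos(\lambda h_i)=\kappa$ and $\mathbb E[h_i\sin(\lambda h_i)]=\lambda\kappa$. For all balanced $e$,
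$$
|\hat\kappa-\kappa|\le\Big|\frac1N\sum_i\cos(\lambda h_i)-\kappa\Big|+7\eta
$$
and
$$
|o_e|\le2b\Big(\Big|\frac{\langle h,\sin(\lambda h)\rangle}N-\lambda\kappa\Big|+\sup_{\epsilon\in\mathcal K}\frac{|\langle h,\epsilon\rangle|}N+|\hat\kappa-\kappa|\Big)+\sup_{w\in W}|\langle h',w\rangle| .
$$
The two empirical averages have independent sub-Gaussian summands, so each deviates by at most $Cu/\sqrt N$. By Gaussian concentration, the two suprema are at most $11\eta+Cu/\sqrt N$ and $\omega(W)+C\beta u$. Each of these four bounds fails with probability at most $2e^{-u^2}$. Since $b\eta=32\sqrt\ell$ and $b/\sqrt N=\beta/2$, we obtain
$$
\mathbb P\Big(\sup_e|o_e|>C(\sqrt\ell+\beta u)\Big)\le8e^{-u^2}. \tag{9}
$$

**Step 3: Comparison for one event.** Let $0<\gamma(E)<1$, and define
$$
F(x)=\Phi^{-1}\Big(\mathbb P\big(x+\sqrt{1-\beta^2}\,Z\in E\big)\Big).
$$
This function is $(1-\beta^2)^{-1/2}$-Lipschitz, as a consequence of the Neyman–Pearson lemma (Cohen et al., 2019; Salman et al., 2019). Let $\bar F$ be a median of $F(\beta Z)$. Since $\mathbb E\,\Phi(F(\beta Z))=\gamma(E)$, we have
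$$
\Phi(\bar F)\le2\gamma(E),\qquad\Phi(-\bar F)\le2\gamma(E^c). \tag{10}
$$
Let $S$ be the supremum in Lemma B.1 plus $2\sup_e|o_e|$. Write $\mathbb E'$ for expectation over $(h',g)$. By (8), for all balanced $e$,
$$
\mathbb E'\,\Phi(\bar F-S)\le\nu_e(E)\le\mathbb E'\,\Phi(\bar F+S). \tag{11}
$$
Apply Lemma B.1 conditionally on $h$, combine it with (9), and replace $u$ by $u+2$. This gives an absolute constant $C_*$ such that
$$
\mathbb P\big(S>C_*(\sqrt\ell+\beta u)\big)\le e^{-u^2}\quad\text{for all }u\ge0 . \tag{12}
$$
We take $N/k$ large enough that $\beta\le1/(4C_*)$. Then (12) implies $\mathbb Ee^{2S^2}\le2e^{4C_*^2\ell}$. We will also use
$$
\Phi(x+s)=\int_{-\infty}^xe^{-sz-s^2/2}\varphi(z)\,dz\le\Phi(x)^{2/3}e^{s^2}, \tag{13}
$$
which follows from Hölder's inequality.

**Step 4: Proof of (a).** By (10), (11) and (13),
$$
\Big\|\sup_e\nu_e(E)\Big\|_{L^2}\le e^{C\ell}\gamma(E)^{2/3}.
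$$
This also holds when $\gamma(E)\in\{0,1\}$, because every $\nu_e$ is equivalent to $\gamma$. For $f\ge0$ with $\int f^2d\gamma=1$, the layer-cake formula and Minkowski's inequality give
$$
\Big\|\sup_e\int f\,d\nu_e\Big\|_{L^2}\le e^{C\ell}\int_0^\infty\min\{1,s^{-2}\}^{2/3}\,ds=4e^{C\ell}.
$$
By homogeneity this proves (a) with exponent $2$. For $q\ge2$, Jensen's inequality gives $(\int f\,d\nu_e)^q\le(\int f^{q/2}d\nu_e)^2$, and we apply that bound to $f^{q/2}$.

**Step 5: Proof of (b).** We may assume $\gamma(E)<1$. Let $s_0=3C_*\sqrt\ell$ and $Y=\mathbb P(S>s_0\mid X)$. Taking $u=2\sqrt{q\ell}$ in (12) gives $\|Y\|_{L^q}\le(\mathbb EY)^{1/q}\le e^{-4\ell}$.

If $\gamma(E)\ge3/4$, then $\bar F\ge0$ by (10), and (11) gives $\nu_e(E)\ge(1-Y)\Phi(-s_0)$. Considering the cases $Y\ge1/2$ and $Y<1/2$, we obtain
$$
\sup_e(1-\nu_e(E))^Q\le2Y+\exp\big(-Q\Phi(-s_0)/2\big)\le2Y+e^{-2\ell}
$$
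for $Q\ge e^{C_1\ell}$ and $C_1$ large. If instead $\gamma(E^c)\le e^{-C_1\ell}$, then (10), (11) and (13) give
$$
\sup_e(1-\nu_e(E))\le Y+(2e^{-C_1\ell})^{2/3}e^{s_0^2}\le Y+e^{-2\ell}.
$$
In both cases the $L^q$ norm is at most $2e^{-4\ell}+e^{-2\ell}\le e^{-\ell}/2$. ∎

### B.3 Proof of Lemma A.2

Consider points of $\Theta$ in a ball of radius $s$ about $x_0$, with pairwise distances greater than $s/2$. Put $\tau=s/(4\sqrt k)$. The sets
$$
E_\theta=\{z:\|D(z,\tau)-\theta\|\le s/4\}
$$
associated with these points are disjoint. By (2) and Cauchy–Schwarz,
$$
\frac9{16}\le\mathbb P(\theta+\tau Z\in E_\theta)^2\le e^{\|\theta-x_0\|^2/\tau^2}\,\mathbb P(x_0+\tau Z\in E_\theta).
$$
Summing over the points shows that there are at most $2e^{16k}\le e^{17k}$ of them. A maximal such collection is an $(s/2)$-net of the part of $\Theta$ in the ball. Any single point of $\Theta$ is a $2R$-net, so the lemma follows by induction. ∎

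### B.4 Proof of Lemma A.3

We first choose $C_3$. We then take the constant in $\ell\le ck$ small enough that $4\xi\le\min\{1/10,\sqrt\eta\}$. Write $(x,v)=(x_{a^*},v_{a^*})$, and let $\Pi$ be the projection onto the row space of $B$. Two observations are common to the three attacks.

*Estimation.* In each attack, $a^*$ and $e$ depend only on $B$ and the vectors $\Pi x_a,\Pi v_a$. Given the player's information, $(I-\Pi)x$ therefore has law $\mathcal N(0,(I-\Pi)/d)$. Among balls of a given radius, a centered Gaussian gives the most mass to the centered one. Hence
$$
\mathbb P(\|\hat x-x\|\le1/2)\le\mathbb P(\chi^2_{d-n}\le d/4)\le0.01 .
$$

*Missing the gate.* Let $\mathcal G$ be a $\sigma$-field containing the player's information and randomness, and let $\sigma\ge4\xi$ be $\mathcal G$-measurable. Suppose that, given $\mathcal G$, for every $z$,
$$
\langle z,v-\sigma x\rangle\ \text{ is centered and sub-Gaussian with variance proxy }\ C(1+\sigma^2)\|z\|^2/d, \tag{14}
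$$
where $C$ does not depend on $C_3$. A point in the gate has $\|z\|^2\le576d/k$ and $\langle z,v-\sigma x\rangle\le\xi-\sigma/2\le-\sigma/4$. Each named point thus lies in the gate with conditional probability at most
$$
\exp\Big(-\frac{ck\sigma^2}{1+\sigma^2}\Big)\le\exp(-cC_3^2\ell)\le e^{-\ell}/100
$$
for $C_3$ large. All named points then miss the gate with probability at least $0.99$.

When $a^*=1$, Chebyshev's inequality and $d\ge Ck$ show that the pair is regular with probability at least $0.99$.

**Proof of (i).** Take $\sigma=4\xi$ and $e=\sigma Bv$. The player observes $B(x+\sigma v)$. The Gaussian vectors $x+\sigma v$ and $v-\sigma x$ are uncorrelated, hence independent, so (14) holds. Since $\mathbb E\|e\|^2=\sigma^2n$, we have $\|e\|\le10\sigma\sqrt n$ with probability at least $0.99$.

**Proof of (ii).** Take $\sigma=4\xi$, $g=Bx$ and $h=Bv$. The function $2\varphi(t)/(1-2\Phi(-t))$ decreases continuously from $\infty$ to $0$ on $(0,\infty)$. For each $s>0$ there is therefore a unique $t(s)>0$ with
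$$
2\varphi(t(s))=\sigma s\,\big(1-2\Phi(-t(s))\big). \tag{15}
$$
The attack reports
$$
y_i=\begin{cases}0,&|g_i|>1/\sigma,\\ -g_i,&|g_i|\le1/\sigma\ \text{ and }\ \operatorname{sign}(g_i)h_i<-t(|g_i|),\\ g_i,&\text{otherwise.}\end{cases}
$$

Given $B$, the vectors $g$ and $h$ are independent with law $\mathcal N(0,\Sigma)$, where $\Sigma=BB^\top/d$. We have $\mathbb E\|\Sigma-I\|_{\mathrm F}^2=n(n+1)/d$, so $\|\Sigma-I\|_{\mathrm F}\le0.01$ with probability at least $0.99$. On this event, Pinsker's inequality shows that the law of $(g,h)$ is within $0.01$ of the standard Gaussian law in total variation. At that cost we may take $(g,h)$ to be standard Gaussian. We keep $(I-\Pi)x$ and $(I-\Pi)v$ unchanged, and set $\Pi x=B^+g$ and $\Pi v=B^+h$, where $B^+$ is the pseudoinverse.

The pairs $(g_i,h_i)$ are now independent given $y$. If $y_i=s>0$, then either $g_i=s$ and $h_i\ge-t(s)$, or $g_i=-s$ and $h_i>t(s)$. Consequently,
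$$
\mathbb E[h_i\mid y_i=s]=2\varphi(t(s)),\qquad\mathbb E[g_i\mid y_i=s]=s\big(1-2\Phi(-t(s))\big).
$$
By (15), $h_i-\sigma g_i$ is conditionally centered. Its sub-Gaussian norm is bounded by an absolute constant, because $h_i$ has conditional density at most $2\varphi$ and $|\sigma g_i|\le1$. The case $y_i<0$ is symmetric.

If $y_i=0$, then $h_i$ is standard normal, $g_i$ is symmetric, and $|g_i|-1/\sigma$ is stochastically dominated by the absolute value of a standard normal. The same two properties follow. Now
$$
\langle z,v-\sigma x\rangle=\langle(B^+)^\top z,\ h-\sigma g\rangle+\langle z,(I-\Pi)(v-\sigma x)\rangle,
$$
and $\|B^+\|_{\mathrm{op}}^2\le2/d$. This proves (14).

It remains to count the corrupted entries. For $s\le\sigma^{-1/2}$, equation (15) gives $\varphi(t(s))\le\sqrt\sigma/2$, and hence $t(s)^2\ge\frac12\log(1/\sigma)$. Also,
$$
\Phi(-t(s))\le\frac{\varphi(t(s))}{t(s)}\le\frac{\sigma s}{2t(s)} .
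$$
Since $\mathbb P(|g_i|>\sigma^{-1/2})\le3\sigma^2$, each entry is changed with probability at most
$$
\frac{\sigma}{\sqrt{2\log(1/\sigma)}}+3\sigma^2\le C\alpha_\eta .
$$
Markov's inequality gives $\|e\|_0\le100C\alpha_\eta n$ with probability at least $0.99$.

**Proof of (iii).** The variables
$$
\zeta_a=\sqrt d\,\frac{\langle v_a,\Pi x_a\rangle}{\|\Pi x_a\|}
$$
are independent standard normals, and they are independent of $B$ and all the $x_a$. Put $t_0=40\xi\sqrt n$. Let $\mathcal I$ be the event that some $\zeta_a$ lies in $[t_0,t_0+1]$, and let $a^*$ be the first such index. Each index qualifies with probability
$$
\pi_0\ge\varphi(t_0+1)\ge e^{-t_0^2-2}=\exp(-2-Cn\ell/k).
$$

Condition on $\mathcal I$, and let $\mathcal G$ be generated by the player's information and randomness together with $\zeta=\zeta_{a^*}$. Put $\sigma=\zeta/(\sqrt d\,\|\Pi x\|)$ and $v^\perp=v-\sigma\Pi x$. Given $\mathcal G$, the vectors $v^\perp$ and $(I-\Pi)x$ are independent centered Gaussians with covariances at most $I/d$. Since
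$$
v-\sigma x=v^\perp-\sigma(I-\Pi)x,
$$
property (14) holds. With probability at least $0.99$ we have $\|\Pi x\|\le10\sqrt{n/d}$, and then $\sigma\ge4\xi$.

On this event, the bounds $n\le cd$ and $d\ge Ck$ give
$$
\|v\|^2\le\frac{(t_0+1)^2}d+\|v^\perp\|^2\le\frac14+\|v^\perp\|^2
$$
and
$$
\langle x,v\rangle\le\frac{10(t_0+1)\sqrt n}d+\langle x,v^\perp\rangle\le\frac\xi4+\langle x,v^\perp\rangle .
$$
The last inner product has second moment at most $1/d$. Chebyshev's inequality, applied to it and to $\|x\|^2$ and $\|v^\perp\|^2$, shows that regularity fails with additional probability at most $0.01$.

In each of the three parts, the exceptional probabilities sum to less than $0.1$. ∎
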